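# Guided Bisection for Minimax Optimal Active Learning of a Noisy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner adaptively requests $T$ labels of a threshold classifier on $[0,1]$, and each label is flipped with probability $p$. The estimation error has been known to decay geometrically since the work of Burnashev and Zigangirov (1974), but the optimal rate has remained undetermined. We show that the minimax expected absolute error is $\big(\tfrac12+\sqrt{p(1-p)}\big)^{T+o(T)}$. This doubles the classical exponent and is strictly better than probabilistic bisection. More generally, we determine the optimal rate of anytime algorithms for every moment $\rho>0$ of the error and every noise level. The rate is the larger of two explicit numbers. The first is given by Gallager's function. The second comes from the ordering of the line and can dominate only when $\rho>(5+3\sqrt5)/2$. A new algorithm, Guided Bisection, attains the rate in both regimes.

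**Keywords:** active learning, probabilistic bisection, classification noise, minimax rate

## 1 Introduction

We study active learning of a threshold under random classification noise. This basic model is also known as noisy bisection (Horstein, 1963; Burnashev and Zigangirov, 1974; Castro and Nowak, 2008; Waeber et al., 2013). Adaptive queries make the risk exponentially small in the number of labels. The base of the exponential therefore determines the leading constant of the label complexity.

We determine this base. The difficulty is that the expected error depends on all resolutions at once. A large error with tiny probability can cost as much as a small error with moderate probability. An optimal learner must keep refining its estimate at full speed while it checks all of its earlier, coarser decisions.

Section 2 gives the lower bounds, and Section 3 defines the algorithm. Section 4 states the matching upper bound. Section 5 treats absolute and squared error and compares the result with probabilistic bisection. All proofs are in the appendices.

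### 1.1 Problem setting

Fix a known noise level $p\in(0,1/2)$, and write $q=1-p$ and $\Lambda=\ln(q/p)$. The threshold $\theta\in[0,1]$ is unknown. In round $t=1,2,\dots$:

1. The learner chooses $X_t\in[0,1]$ using the past labels and an independent random seed.
2. The clean label is $+1$ if $\theta\le X_t$ and $-1$ otherwise. The learner observes $Y_t$, which is the clean label flipped independently with probability $p$.
3. The learner reports an estimate $\widehat\theta_t\in[0,1]$.

An algorithm $\pi$ thus consists of a query rule and an estimation rule. For $\rho>0$, its worst-case and average risks are

$$
R_T(\pi)=\sup_{\theta\in[0,1]}\mathbb E_\theta|\widehat\theta_T-\theta|^\rho,
\qquad
\overline R_T(\pi)=\int_0^1\mathbb E_\theta|\widehat\theta_T-\theta|^\rho\,d\theta\le R_T(\pi).
$$

When the features are uniform on $[0,1]$, the excess classification error is $(1-2p)|\widehat\theta_T-\theta|$. The case $\rho=1$ is therefore the usual minimax problem of active learning.

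We write $L_t(\theta)$ for the likelihood of the first $t$ labels. It starts from $L_0\equiv1$. The label $+1$ multiplies it by $q$ on $[0,X_t]$ and by $p$ elsewhere, and the label $-1$ does the reverse. So $L_t$ is a positive step function with at most $t+1$ pieces. We write $\mathrm{kl}$ for binary relative entropy.

### 1.2 Background and Related Work

Horstein (1963) proposed querying the posterior median, a rule now called probabilistic bisection. Burnashev and Zigangirov (1974) analyzed a discretized version with a tempered update. For a resolution $w$ chosen in advance, it satisfies

$$
\mathbb P_\theta\big(|\widehat\theta_T-\theta|>w\big)\le w^{-1}\big(\tfrac12+\sqrt{pq}\big)^T .
$$

Optimizing $w$ gives an expected absolute error of order $(\tfrac12+\sqrt{pq})^{T/2}$. This method underlies the guarantees of Castro and Nowak (2008) and Tsiligkaridis et al. (2014), and it is the adaptive benchmark in Chung et al. (2018). Waeber et al. (2013) proved geometric convergence of the undiscretized rule. Entropy arguments give lower bounds in terms of channel capacity (Jedynak et al., 2012), and these are exponentially far from the upper bounds.

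A large literature treats the discrete problem of finding one of $n$ positions (Karp and Kleinberg, 2007; Ben-Or and Hassidim, 2008; Dereniowski et al., 2021; Gu and Xu, 2023; Gretta and Price, 2023). With arbitrary subset queries, this becomes block coding with feedback (Berlekamp, 1964; Zigangirov, 1970; see arXiv:2612.28071 for recent work).

These results concern a single resolution, which is not enough here. By the classical sphere-packing bound, no estimate of the form $w+\mathbb P(|\widehat\theta_T-\theta|>w)$ has an exponent above

$$
\min_u\max\{\mathrm{kl}(u,p),\mathrm{kl}(u,\tfrac12)\}.
$$

We show that the true exponent for absolute error is the strictly larger number

$$
\min_u\{\mathrm{kl}(u,p)+\mathrm{kl}(u,\tfrac12)\}=-\ln\big(\tfrac12+\sqrt{pq}\big).
$$

**Table 1.** The base of the exponential for expected absolute error. Smaller is better.

| Result | Base | Value at $p=0.1$ |
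|---|---|---|
| Burnashev–Zigangirov upper bound | $(\tfrac12+\sqrt{pq})^{1/2}$ | 0.894 |
| Capacity lower bound | $e^{-\mathrm{kl}(p,1/2)}$ | 0.692 |
| Exact value (this study) | $\tfrac12+\sqrt{pq}$ | 0.800 |

Several of our tools have precedents.

- Our first lower bound is the standard Rényi-norm argument from guessing (Arıkan, 1996). Gallager's function plays a similar role in parameter modulation (Merhav, 2014) and in streaming with feedback (Sahai, 2008).
- Treating the leading hypothesis and its rivals asymmetrically goes back to Berlekamp (1964) and Zigangirov (1970).
- Steering by an auxiliary point obtained through inf-convolution comes from differential games and nonsmooth control (Krasovskii and Subbotin, 1988; Clarke et al., 1997).

### 1.3 Contributions of This Study

1. We prove a new lower bound for anytime algorithms, based on a three-point invariant of threshold queries (Theorem 2.2(ii)).
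2. We construct an anytime algorithm that matches the lower bounds for every $p$ and $\rho$ (Theorems 4.1 and 4.2).
3. For $\rho\le(5+3\sqrt5)/2$, which covers absolute and squared error, we show that this algorithm has the optimal rate even among algorithms that know $T$ (Proposition 5.1).
4. We show that probabilistic bisection has a strictly suboptimal rate at every noise level (Proposition 5.2).

## 2 Worst-case Lower Bound

### 2.1 Two rates

Let $\alpha$ be the unique solution in $(0,1/3)$ of

$$
2\alpha(1-\alpha)=\rho(1-3\alpha). \tag{1}
$$

Put $s=1/(1+\rho)$ and $\sigma=1-2\alpha$, and define

$$
\kappa=2^{-\rho}(p^s+q^s)^{1+\rho},\qquad
\chi=p^\alpha q^{1-\alpha}+q^\alpha p^{1-\alpha},\qquad
\Gamma=\max\{\kappa,\chi\}.
$$

Here $-\ln\kappa$ is Gallager's function $E_0(\rho)$ for the binary symmetric channel.

### 2.2 Algorithm class

**Definition 2.1.** An algorithm is *anytime* if its rules do not depend on the horizon $T$. They may depend on $p$ and $\rho$. We denote this class by $\Pi^{\mathrm{any}}$.

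Probabilistic bisection belongs to this class. The rate of an anytime algorithm is $\limsup_{T\to\infty}R_T(\pi)^{1/T}$.

### 2.3 Lower bound

**Theorem 2.2.** Let $c_\rho=2^\rho(1+\rho)$.

(i) Every algorithm, including one designed for the horizon $T$, satisfies

$$
\overline R_T(\pi)\ge\frac{\kappa^T}{c_\rho(T+1)^\rho}.
$$

(ii) Every $\pi\in\Pi^{\mathrm{any}}$ satisfies $\limsup_{T\to\infty}\overline R_T(\pi)^{1/T}\ge\chi$.

The proof is in Appendix A. Part (ii) uses the fact that a threshold query cannot separate the middle one of three points from both of the others.

## 3 The Guided Bisection Algorithm

We first define a deterministic algorithm that controls the average risk. A random shift then gives a worst-case guarantee.

Define $\lambda=2\alpha^2/((1-\alpha)\sigma)$. Then $1-\lambda=(1-3\alpha)/((1-\alpha)\sigma)$, and (1) gives

$$
0<\lambda<1,\qquad \frac1\sigma=\lambda+\frac{1-\lambda}{s},\qquad \frac1\sigma+\lambda\rho=\frac1s. \tag{2}
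$$

Phase $i\ge0$ consists of the rounds $8^i\le t<8^{i+1}$. During this phase we use

$$
k=4^i,\qquad \eta=\frac1{\Lambda\sqrt k},\qquad K=\frac{3\Lambda k}{\lambda}.
$$

### 3.1 Blocks and the potential

The algorithm maintains a partition of $[0,1]$ into intervals $B_1,\dots,B_N$, called *blocks* and indexed from left to right. It starts with the two halves of $[0,1]$. Each block has a counter, which records the queries made in its interior since it was created. When the counter reaches $k$, the block is split at those query points. This produces at most $k+1$ new blocks. Each has counter zero, and the current likelihood $L$ is constant on its interior.

We summarize a block by three logarithmic Rényi norms:

$$
\ell_{j,r}=\frac1r\ln\int_{B_j}L(\theta)^r\,d\theta,\qquad r\in\{s,\sigma,1\}.
$$

If $L$ is constant on a block of mass $M$ and length $w$, then $\ell_{j,1}=\ln M$ and $\ell_{j,s}=\ln(Mw^\rho)$.

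A *guide* is a vector $v=(m_j,f_j)_{j\le N}\in\mathbb R^{2N}$. The coordinates $m_j$ and $f_j$ stand in for $\ell_{j,1}$ and $\ell_{j,s}$. For $i\ne j$, define

$$
\delta_{ij}=\rho\ln\operatorname{diam}(B_i\cup B_j)-K,\qquad
U_j(\delta)=\max\{m_j+\delta,\ f_j\},
$$

$$
g(x,x')=\alpha\max\{x,x'\}+(1-\alpha)\min\{x,x'\},\qquad
P_{ij}=g\big(U_i(\delta_{ij}),U_j(\delta_{ij})\big).
$$

The value of the guide is

$$
\Psi(v)=\max\Big\{\max_j f_j,\ \max_{i\ne j}P_{ij}\Big\}. \tag{3}
$$

The shortfalls of the guide relative to the true norms are

$$
e_{j,s}=\ell_{j,s}-f_j,\qquad
e_{j,1}=\ell_{j,1}-m_j,\qquad
e_{j,\sigma}=\ell_{j,\sigma}+2\Lambda k-\lambda m_j-(1-\lambda)f_j .
$$

We combine them in a soft maximum and define the potential $\Phi$ by

$$
S(v)=\frac1\eta\ln\sum_{j,r}\exp(\eta e_{j,r}),\qquad
\Phi=\min_v\{\Psi(v)+S(v)\}. \tag{4}
$$

The minimum is attained (Lemma B.1).

### 3.2 Query rule

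Choose a minimizer in (4), and set

$$
w_{j,r}=\exp\big(\eta(e_{j,r}-S(v))\big),\qquad W_j=\sum_{i\le j}\sum_r w_{i,r}.
$$

The weights $w_{j,r}$ sum to one.

**Boundary query.** If $W_j\in[\alpha,1-\alpha]$ for some $j$, query the right endpoint of $B_j$.

**Interior query.** Otherwise there is a unique *central* block $B_j$ with $W_{j-1}<\alpha$ and $1-W_j<\alpha$. Let $\Delta_{i,r}(x,y)$ be the change in $\ell_{i,r}$ caused by the query $x$ and the label $y$, and put

$$
G_y(x)=\exp\Big(\sum_{i,r}w_{i,r}\Delta_{i,r}(x,y)\Big). \tag{5}
$$

Query a point $x$ in the interior of $B_j$ with $G_{+1}(x)=G_{-1}(x)$. Such a point exists by continuity: the function $\ln(G_{+1}/G_{-1})$ equals $(2W_{j-1}-1)\Lambda<0$ at the left endpoint and $(2W_j-1)\Lambda>0$ at the right endpoint.

### 3.3 Estimation rule

Report the midpoint of a block with the largest mass $\int_{B_j}L$.

> **Algorithm 1 (deterministic core).** Start with $L\equiv1$ and two equal blocks. In each round:
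> 1. Set $k,\eta,K$ according to the phase, and compute a minimizing guide.
> 2. Make the boundary or interior query of Section 3.2.
> 3. Update $L$ and the counters. Split a block if its counter equals $k$.
> 4. Report the midpoint of a heaviest block.

*Guided Bisection* (GB) draws $Z$ uniformly from $[0,1]$ and runs Algorithm 1 on the threshold $\theta'=(\theta+Z)/2$. It answers a query $x'$ by querying $2x'-Z$. If this point is outside $[0,1]$, its clean label is known, and GB simulates the noise. It converts an estimate $\widehat\theta'$ to $2\widehat\theta'-Z$, clipped to $[0,1]$.

## 4 Worst-case Upper Bound and Minimax Optimality

### 4.1 Worst-case upper bound

**Theorem 4.1.** For every $p\in(0,1/2)$ and $\rho>0$, there is a constant $C=C(p,\rho)$ such that, for all $T\ge1$,

$$
R_T(\mathrm{GB})\le\Gamma^T\exp\big(C\,T^{2/3}\ln(2T)\big).
$$

The proof is in Appendix B.

### 4.2 Minimax optimality

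Theorems 2.2 and 4.1 together give the main result.

**Theorem 4.2.** For every $p\in(0,1/2)$ and $\rho>0$,

$$
\min_{\pi\in\Pi^{\mathrm{any}}}\ \limsup_{T\to\infty}R_T(\pi)^{1/T}=\max\{\kappa,\chi\},
$$

and GB attains the minimum. If $\chi\le\kappa$, then also

$$
\lim_{T\to\infty}\Big(\inf_\pi R_T(\pi)\Big)^{1/T}=\kappa,
$$

where the infimum includes algorithms that know $T$. Both statements remain true with $\overline R_T$ in place of $R_T$.

### 4.3 Intuitive explanation

Suppose the likelihood has a leading interval of mass $M$ and length $w$, and a rival of mass $M'<M$ at distance $D$. The learner has to reduce two quantities:

$$
Mw^\rho\qquad\text{and}\qquad M'D^\rho\,(M/M')^\alpha .
$$

The first is the risk inside the leading interval. The second is the risk from the rival, inflated to account for the time the rival needs to catch up if it contains $\theta$. Summed over the two labels, a query at the median of $L^s$ contracts the Rényi-norm version of the first quantity by $\kappa$. A query between the two intervals contracts the second by $\chi$.

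The hard case has rivals on both sides. Equation (1) is the condition under which a weighted geometric mean of the two quantities becomes, up to a power of $D$,

$$
M_{\mathrm{left}}^\alpha\Big(\int_{\mathrm{leader}}L^{1-2\alpha}\Big)M_{\mathrm{right}}^\alpha .
$$

Every query between the rivals contracts this expression by exactly $\chi$. This explains the second lower bound, and also why the algorithm tracks the order $\sigma=1-2\alpha$.

## 5 Absolute Error, Squared Error, and Higher Moments

The proofs for this section are in Appendix C. Let $\rho_0=(5+3\sqrt5)/2\approx5.854$.

**Proposition 5.1.** If $\rho\le\rho_0$, then $\chi\le\kappa$ for every $p$. If $\rho>\rho_0$, then $\chi>\kappa$ for all $p$ sufficiently close to $1/2$. For each fixed $p$, we have $\chi>\kappa$ for all sufficiently large $\rho$.

In particular, whether or not the horizon is known, the minimax absolute and squared errors are respectively

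$$
\Big(\tfrac12+\sqrt{pq}\Big)^{T+o(T)}
\qquad\text{and}\qquad
\Big(\tfrac14\big(p^{1/3}+q^{1/3}\big)^3\Big)^{T+o(T)} .
$$

For $p=\frac12-\varepsilon$ and $\varepsilon\to0$, the optimal anytime exponent is

$$
-\ln\Gamma=(2+o(1))\,\varepsilon^2\min\Big\{\frac{\rho}{1+\rho},\ 1-\sigma^2\Big\}.
$$

We now compare with probabilistic bisection (PB), which queries and reports the posterior median under the uniform prior.

**Proposition 5.2.** Let $\rho=1$, $u^*=\ln(2q)/\Lambda$ and $c^*=\mathrm{kl}(u^*,1/2)$. Then

$$
\lim_{T\to\infty}\overline R_T(\mathrm{PB})^{1/T}=e^{-c^*}>\kappa .
$$

Moreover, $(-\ln\kappa)/c^*\to2$ as $p\to1/2$.

Under heavy noise, PB therefore needs asymptotically twice as many labels as GB to reach the same expected error. The factor is already about $1.99$ at $p=0.1$.

## 6 Conclusion

We determined the optimal anytime rate for actively learning a noisy threshold, for every moment and every noise level. For absolute and squared error, this is also the fixed-horizon minimax rate.

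Three questions remain open. When $\chi>\kappa$, we do not know whether knowledge of the horizon improves the rate. Our upper bound assumes that the flip probability is exactly $p$, so it does not cover noise that is only bounded by $p$. Finally, the minimization in (4) is nonconvex, and we make no claim about its computational cost.

## Appendix A. Proof of Theorem 2.2

Given its seed, an algorithm is deterministic. For a function $H_t$ of the seed and the first $t$ labels, let $\langle H_t\rangle$ denote the sum of $H_t$ over all $2^t$ label sequences, averaged over the seed. Put

$$
V_t=\int_0^1L_t(\theta)\,|\widehat\theta_t-\theta|^\rho\,d\theta,
\qquad\text{so that}\qquad \overline R_t=\langle V_t\rangle .
$$

If $L_t$ equals a constant $h$ on an interval $I$ of length $w$, then

$$
\int_IL_t(\theta)\,|\widehat\theta_t-\theta|^\rho\,d\theta\ge hw^{1+\rho}/c_\rho. \tag{6}
$$

### A.1 Part (i)

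Apply (6) to the at most $T+1$ pieces of $L_T$. Since $hw^{1+\rho}=(h^sw)^{1+\rho}$, convexity gives

$$
V_T\ge\frac{\big(\int L_T^s\big)^{1+\rho}}{c_\rho(T+1)^\rho}.
$$

For each seed, the sum of $\int L_T^s$ over all label sequences is $(p^s+q^s)^T$. By convexity again, the sum of $(\int L_T^s)^{1+\rho}$ is at least $2^{-\rho T}(p^s+q^s)^{(1+\rho)T}=\kappa^T$. ∎

### A.2 A catch-up lemma

Let $I_1=[0,\frac15]$, $I_2=[\frac25,\frac35]$ and $I_3=[\frac45,1]$, and put $M_{i,t}=\int_{I_i}L_t$. Let $A_t\ge A'_t$ be the two largest of these three masses, and define

$$
Q_t=A_t^\alpha (A'_t)^{1-\alpha}.
$$

Any estimate is at distance at least $1/10$ from one of any two of the intervals. Hence

$$
\min\{M_{i,t},M_{j,t}\}\le10^\rho V_t\qquad(i\ne j). \tag{7}
$$

**Lemma A.1.** For every anytime algorithm and every $t$,

$$
\langle Q_t\rangle\le10^\rho e^{3\Lambda}\sum_{n\ge0}(n+1)\chi^{-n}\,\overline R_{t+n}.
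$$

*Proof.* Define

$$
b_n(A,A')=\sum_{d=0}^n\binom nd\min\{Ap^{n-d}q^d,\ A'q^{n-d}p^d\}.
$$

This function is concave and positively homogeneous, and hence superadditive. It satisfies

$$
b_{n+1}(A,A')=b_n(pA,qA')+b_n(qA,pA').
$$

We claim that, for $z,z'\in[p,q]$,

$$
b_n(zA,z'A')+b_n\big((1-z)A,(1-z')A'\big)\ge b_{n+1}(A,A').
$$

The left side is concave in $(z,z')$, so it suffices to check the four corners. At $(p,q)$ and $(q,p)$ there is equality. At $(p,p)$ and $(q,q)$ the left side is $b_n(A,A')$, which is at least $b_{n+1}(A,A')$ by superadditivity.

Any query multiplies the mass of an interval by $z$ or by $1-z$, according to the label, for some $z\in[p,q]$. Fix a history of length $t$, and let $I_i,I_j$ be its two heaviest intervals. Induction on $n$ and (7) give

$$
b_n(A_t,A'_t)\le\sum\min\{M_{i,t+n},M_{j,t+n}\}\le10^\rho\sum V_{t+n}, \tag{8}
$$

where both sums run over the $2^n$ continuations of the history.

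Let $u=q^\alpha p^{1-\alpha}/\chi<1/2$, and choose

$$
n=\Big\lfloor\frac{\ln(A_t/A'_t)}{(1-2u)\Lambda}\Big\rfloor,\qquad d=\lfloor(n+1)u\rfloor .
$$

Then $|d-nu|\le1$. Also, $d$ is a mode of the binomial law with parameters $(n,u)$, so it has probability at least $1/(n+1)$.

The two entries in the $d$-th minimum have log-ratio $\ln(A_t/A'_t)-(n-2d)\Lambda$, which is at most $3\Lambda$ in absolute value. That minimum is therefore at least $e^{-3\Lambda}$ times the geometric mean of its entries with weights $(\alpha,1-\alpha)$. It follows that

$$
b_n(A_t,A'_t)\ge e^{-3\Lambda}Q_t\,\chi^n\binom nd u^d(1-u)^{n-d}\ge\frac{e^{-3\Lambda}\chi^n}{n+1}\,Q_t .
$$

Combine this with (8). Bound the term for the chosen $n$ by the sum over all $n\ge0$, and then sum over histories and average over the seed. ∎

### A.3 Part (ii)

Define

$$
J_t=\Big(\int_{I_1}L_t^\alpha\Big)\Big(\int_{I_2}L_t^{\sigma}\Big)\Big(\int_{I_3}L_t^\alpha\Big).
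$$

Fix $x_i\in I_i$ and consider $L_t(x_1)^\alpha L_t(x_2)^\sigma L_t(x_3)^\alpha$. A query either leaves the three points on one side or separates one outer point from the other two. Summing over the next label multiplies the product by $1$ in the first case and by $\chi\le1$ in the second. Integrating over the three points gives

$$
\langle J_t\rangle\ge5^{-3}\chi^t. \tag{9}
$$

Next we show that

$$
J_t\le c_\rho(t+1)(Q_t+V_t). \tag{10}
$$

Jensen's inequality gives $\int_{I_i}L_t^r\le M_{i,t}^r$ for $0<r\le1$. If an outer interval is heaviest, this already yields $J_t\le Q_t$.

Suppose instead that $I_2$ is heaviest. Put $\tau=2\alpha/(1-\alpha)\in(0,1)$. Then $\alpha\tau+1-\tau=\sigma$, and (1) gives $\rho(1-\tau)=2\alpha$. By (6), each piece of $L_t$ within $I_2$, of height $h$ and length $w$, satisfies

$$
h^\sigma w=(hw)^{\alpha\tau}(hw^{1+\rho})^{1-\tau}\le A_t^{\alpha\tau}(c_\rho V_t)^{1-\tau}.
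$$

The two outer factors of $J_t$ contribute at most $(A'_t)^{2\alpha}=(A'_t)^{(1-\alpha)\tau}$. Thus $J_t\le(t+1)Q_t^\tau(c_\rho V_t)^{1-\tau}$, which implies (10).

Now suppose that $\limsup_t\overline R_t^{1/t}<\chi$. Then $\overline R_t=O(\chi_0^t)$ for some $\chi_0\in(0,\chi)$. Lemma A.1 gives $\langle Q_t\rangle=O(\chi_0^t)$. By (9) and (10), $\chi^t=O((t+1)\chi_0^t)$, which is a contradiction. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Basic properties

The function $g$ is strictly increasing in each argument, with slopes $\alpha$ and $1-\alpha$. So $\Psi$ is nondecreasing in every coordinate of the guide and in every $\delta_{ij}$. Adding a constant to all coordinates of the guide adds that constant to $\Psi$ and subtracts it from $S$.

The likelihood is constant on a block when the block is created, and the block then receives at most $k$ interior queries. Hence $\ln L$ varies by at most $\Lambda k$ on its interior. Each of the three numbers $\ell_{j,r}-r^{-1}\ln|B_j|$ lies between the smallest and largest values of $\ln L$ there. Using (2), we obtain

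$$
\lambda\ell_{j,1}+(1-\lambda)\ell_{j,s}\le\ell_{j,\sigma}+\Lambda k, \tag{11}
$$

$$
\ell_{j,1}+\rho\ln|B_j|\le\ell_{j,s}+\Lambda k,\qquad
\ell_{j,\sigma}+\lambda\rho\ln|B_j|\le\ell_{j,s}+\Lambda k. \tag{12}
$$

**Lemma B.1.** The minimum in (4) is attained, and the estimate of Algorithm 1 satisfies

$$
\int_0^1L(\theta)\,|\widehat\theta-\theta|^\rho\,d\theta\le Ne^{K+\Phi}.
$$

*Proof.* By translation, we may restrict the minimization to $\Psi(v)=0$, which forces $f_j\le0$. An upper bound on $S(v)$ bounds every $m_j$ and $f_j$ from below. Since $N\ge2$, the inequalities $g(m_i+\delta_{ij},f_j)\le P_{ij}\le0$ then bound every $m_i$ from above. The sublevel sets are therefore compact, and a minimizer exists.

Let $v$ be a minimizer, and let $v^0=(\ell_{j,1},\ell_{j,s})_j$. Every coordinate of $v^0-v$ is at most $S(v)$, so $\Psi(v^0)\le\Phi$.

Let $B_i$ be the heaviest block, whose midpoint is $\widehat\theta$. For $j\ne i$, the contribution of $B_j$ to the integral is at most $\exp(\ell_{j,1}+\delta_{ij}+K)$. Since $\ell_{j,1}\le\ell_{i,1}$, we have $\ell_{j,1}+\delta_{ij}\le P_{ij}(v^0)\le\Phi$. By (12), the contribution of $B_i$ is at most $\exp(\ell_{i,s}+\Lambda k)\le e^{K+\Phi}$. ∎

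### B.2 The weights of a central block

**Lemma B.2.** Suppose $B_j$ is central. Write $a=w_{j,s}$, $b=w_{j,\sigma}$, $c=w_{j,1}$ and $\beta=1-a-b-c$. Then

$$
\beta\ge\frac{2\alpha b}{\sigma}\qquad\text{and}\qquad c\le2e^{-\sqrt k}.
$$

*Proof.* Let $v$ be the minimizing guide, and write $\Psi=\Psi(v)$. Call a term of (3) *active* if it equals $\Psi$. All terms are continuous and piecewise linear. So the one-sided derivative $\Psi'(v;h)$ in a direction $h=(h^m_i,h^f_i)_i$ is the largest derivative of an active term. Minimality of $v$ gives

$$
\sum_i\Big[(w_{i,1}+\lambda w_{i,\sigma})h_i^m+\big(w_{i,s}+(1-\lambda)w_{i,\sigma}\big)h_i^f\Big]\le\Psi'(v;h). \tag{13}
$$

*Step 1: every active term $P_{ij}$ involving $j$ has $U_j(\delta_{ij})\ge U_i(\delta_{ij})$.*

Suppose not, and assume by symmetry that $i<j$. Then $U_i(\delta_{ij})>\Psi\ge f_i$, so $m_i+\delta_{ij}>\Psi$.

For every $l\ge j$ we have $\delta_{il}\ge\delta_{ij}$, and hence $U_i(\delta_{il})=m_i+\delta_{il}>\Psi$. Since $P_{il}\le\Psi$, this forces $U_l(\delta_{il})<\Psi$. In particular,

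$$
f_l<\Psi\quad\text{and}\quad m_l<m_i\qquad\text{for all }l\ge j .
$$

Now take $j\le l<l'$ and put $\delta=\delta_{il'}\ge\delta_{ll'}$. The last display gives $U_l(\delta)<m_i+\delta=U_i(\delta)$. Therefore

$$
P_{ll'}\le g\big(U_l(\delta),U_{l'}(\delta)\big)<g\big(U_i(\delta),U_{l'}(\delta)\big)=P_{il'}\le\Psi .
$$

So no active term involves only blocks with index at least $j$.

Let $h$ equal $1$ on both coordinates of these blocks and $0$ elsewhere. Every active term has derivative at most $1-\alpha$ in this direction. Then (13) gives $1-W_{j-1}\le1-\alpha$, which contradicts $W_{j-1}<\alpha$.

*Step 2: the first inequality.*

Take $h_j^m=1/\alpha$ and $h_j^f=1$, with all other entries zero. The term $f_j$ has derivative $1$. In an active pair involving $j$, the value $U_j$ grows at rate at most $1/\alpha$. By Step 1 it is the larger argument of $g$, so its coefficient is $\alpha$. Hence $\Psi'(v;h)\le1$, and (13) gives

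$$
\frac{c+\lambda b}{\alpha}+a+(1-\lambda)b\le1 .
$$

Equivalently,

$$
\frac{1-\alpha}{\alpha}\,(c+\lambda b)\le\beta. \tag{14}
$$

Since $\lambda(1-\alpha)/\alpha=2\alpha/\sigma$, the first claim follows.

*Step 3: the second inequality.*

Centrality gives $\beta<2\alpha$, so $a+b+c>\sigma$. By (14),

$$
c+\lambda b<\frac{2\alpha^2}{1-\alpha}=\lambda\sigma<\lambda(a+b+c).
$$

Hence $(1-\lambda)c<\lambda a\le a$.

The guide cancels in $\lambda e_{j,1}+(1-\lambda)e_{j,s}-e_{j,\sigma}$, and (11) bounds this expression by $-\Lambda k$. Therefore

$$
(1-\lambda)^{1-\lambda}c\le c^\lambda a^{1-\lambda}\le b\,e^{-\eta\Lambda k}\le e^{-\sqrt k}.
$$

Finally, $(1-\lambda)^{1-\lambda}\ge e^{-1/e}>1/2$. ∎

### B.3 One query

**Lemma B.3.** Let $\Phi^y$ be the potential after observing the label $y$, before any split. Then

$$
e^{\Phi^{+1}}+e^{\Phi^{-1}}\le\Gamma\,e^{\Lambda/(2\sqrt k)}\,e^\Phi .
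$$

*Proof.* Let $x$ be the query. We evaluate the new objective at the old guide, which leaves $\Psi$ unchanged. All changes $\Delta_{i,r}$ lie in $[\ln p,\ln q]$. Hoeffding's lemma states that $\ln\mathbb Ee^{\eta\Delta}\le\eta\mathbb E\Delta+\eta^2\Lambda^2/8$ for a variable $\Delta$ with values in an interval of length $\Lambda$. It gives

$$
\Phi^y\le\Phi+\frac1\eta\ln\sum_{i,r}w_{i,r}e^{\eta\Delta_{i,r}(x,y)}
\le\Phi+\ln G_y(x)+\frac{\Lambda}{8\sqrt k}, \tag{15}
$$

with $G_y$ as in (5).

For a boundary query with left weight $W\in[\alpha,1-\alpha]$,

$$
G_{+1}+G_{-1}=q^Wp^{1-W}+p^Wq^{1-W}\le\chi,
$$

because the middle expression is convex in $W$ and equals $\chi$ at both endpoints.

For an interior query, use the notation of Lemma B.2. Let $u$ be the fraction of $\int_{B_j}L^r$ lying to the left of $x$. The two labels multiply $e^{\ell_{j,r}}$ by

$$
\big(uq^r+(1-u)p^r\big)^{1/r}\quad\text{and}\quad\big(up^r+(1-u)q^r\big)^{1/r}.
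$$

By the AM–GM inequality, the geometric mean of these two factors is at most $\mu_r=((p^r+q^r)/2)^{1/r}$. For every other block the geometric mean is $\sqrt{pq}$. Moreover,

$$
\mu_s=\kappa/2,\qquad \mu_\sigma^\sigma\,(pq)^\alpha=\chi/2,\qquad \mu_1=1/2 .
$$

The query makes $G_{+1}=G_{-1}$, so

$$
G_{+1}+G_{-1}=2\sqrt{G_{+1}G_{-1}}
\le2\Big(\frac\kappa2\Big)^a\Big(\frac\chi2\Big)^{b/\sigma}\big(\sqrt{pq}\big)^{\beta-2\alpha b/\sigma}\Big(\frac12\Big)^c .
$$

The four exponents sum to one, and they are nonnegative by Lemma B.2. Since $2\sqrt{pq}\le\chi\le\Gamma$, the right side is at most $\Gamma^{1-c}$.

We have $\Gamma\ge2\sqrt{pq}\ge e^{-\Lambda/2}$. So Lemma B.2 gives

$$
\Gamma^{-c}\le\exp\big(\Lambda e^{-\sqrt k}\big)\le\exp\big(\Lambda/(e\sqrt k)\big).
$$

Substituting in (15) and using $1/8+1/e<1/2$ completes the proof. ∎

### B.4 Splits and phase changes

**Lemma B.4.** A split increases $\Phi$ by at most $\Lambda\sqrt k\,\ln(3(k+1))$. Raising the parameter from $k$ to $k'$ increases $\Phi$ by at most $2\Lambda k'+\Lambda\sqrt{k'}\ln(3N)$.

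*Proof.* Suppose $B_j$ is split, and let $v$ be a minimizing guide just before the split. First replace $m_j$ by

$$
m'=\min\{m_j,\ f_j+K-\rho\ln|B_j|\}.
$$

This does not increase $\Psi$. If $m'<m_j$, then (12) shows that the new shortfalls satisfy

$$
e'_{j,1}\le e_{j,s}+\Lambda k-K\le e_{j,s},\qquad
e'_{j,\sigma}\le e_{j,s}+3\Lambda k-\lambda K=e_{j,s}.
$$

So the sum defining $S$ grows by a factor of at most $3$.

Now give every child of $B_j$ the coordinates $(m',f_j)$. A child's norms are at most those of its parent. The sum defining $S$ therefore grows by a further factor of at most $k+1$.

It remains to check that $\Psi$ does not increase. A pair consisting of a child and an old block has a term no larger than the parent's term with that block, because the diameter does not increase. A pair of children has $\delta\le\rho\ln|B_j|-K$. Then $m'+\delta\le f_j$, so its term equals $f_j$. This proves the first claim.

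For the second claim, keep the same guide. Raising $K$ does not increase $\Psi$. Each shortfall grows by at most $2\Lambda k'$. The old soft maximum is at least the largest old shortfall, and the new one exceeds the largest new shortfall by at most $\Lambda\sqrt{k'}\ln(3N)$. ∎

### B.5 Completing the proof

Let $\Phi_t$ be the potential at the end of round $t$. With $k=1$, the zero guide shows that $\Phi_0\le\Lambda(2+\ln6)$. After $t$ rounds there are at most $t+2$ blocks.

Charge $\Lambda/(2\sqrt k)$ for each query, and charge the amounts in Lemma B.4 for splits and phase changes. Let $D_t$ be the total charge through round $t$. Lemmas B.3 and B.4 give, for every history,

$$
\sum_{y_t\in\{\pm1\}}e^{\Phi_t-D_t}\le\Gamma\,e^{\Phi_{t-1}-D_{t-1}}. \tag{16}
$$

Phase $i$ has fewer than $8^{i+1}$ queries and at most one parameter change. Each split in this phase uses up $4^i$ counted queries, and each query is counted by at most one block. So the phase has at most $8^{i+1}/4^i$ splits. Its total charge is at most

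$$
4\Lambda4^i+8\Lambda4^i\ln\big(3(4^i+1)\big)+2\Lambda4^i+\Lambda2^i\ln\big(3(8^i+1)\big)=O\big(\Lambda(i+1)4^i\big).
$$

Summing over $i\le\log_8T$ gives $D_T=O(\Lambda T^{2/3}\ln(2T))$ on every history.

In round $T$ we have $K\le3\Lambda T^{2/3}/\lambda$. By Lemma B.1 and (16), the average risk of Algorithm 1 is at most

$$
(T+2)e^K\sum_{y_1,\dots,y_T}e^{\Phi_T}\le\Gamma^T\exp\big(C'T^{2/3}\ln(2T)\big)
$$

for a constant $C'=C'(p,\rho)$.

Finally, fix $\theta$. The shifted threshold $\theta'=(\theta+Z)/2$ has density at most $2$ on $[0,1]$. Given $\theta'$, the labels passed to Algorithm 1 follow the model with threshold $\theta'$. Also, $|\widehat\theta_T-\theta|\le2|\widehat\theta'_T-\theta'|$. So $R_T(\mathrm{GB})$ is at most $2^{1+\rho}$ times the average risk of Algorithm 1. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Proposition 5.1

With $x=\Lambda/2$,

$$
\kappa=2\sqrt{pq}\,\cosh(sx)^{1/s},\qquad \chi=2\sqrt{pq}\,\cosh(\sigma x).
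$$

Equation (1) reads $\rho=(1-\sigma^2)/(3\sigma-1)$, which is decreasing in $\sigma\in(1/3,1)$. Substitution shows that

$$
\sigma^2\le s\iff(\sigma^2-1)(\sigma^2-3\sigma+1)\ge0\iff\sigma\ge\tfrac{3-\sqrt5}{2}\iff\rho\le\rho_0 .
$$

The function $z^{-2}\ln\cosh z$ decreases on $(0,\infty)$, because $z^{-1}\tanh z$ does. Also $\sigma>s$, by (2). So for $\rho\le\rho_0$,

$$
\ln\cosh(\sigma x)\le\frac{\sigma^2}{s^2}\ln\cosh(sx)\le\frac1s\ln\cosh(sx),
$$

which is $\chi\le\kappa$.

As $x\to0$, we have $\ln(\chi/\kappa)=(\sigma^2-s)x^2/2+O(x^4)$. This gives the second claim. For fixed $x$ and $\rho\to\infty$, we have $\cosh(sx)^{1/s}\to1$, while $\cosh(\sigma x)\ge\cosh(x/3)>1$. This gives the third. ∎

### C.2 Proof of Proposition 5.2

As in Waeber et al. (2013), we follow the posterior distribution function $F_t(x)$ at a fixed point $x$. Put $H_t(x)=\min\{F_t(x),1-F_t(x)\}$. Since PB reports the median,

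$$
\overline R_T(\mathrm{PB})=\int_0^1\mathbb E\,H_T(x)\,dx .
$$

Under the uniform prior, the labels seen by PB are independent fair signs. In each round, the smaller of the two posterior tails at $x$ is multiplied by $2p$ or by $2q$.

The number $u^*$ lies in $(p,1/2)$ and satisfies $u^*\ln(2p)+(1-u^*)\ln(2q)=0$. Equivalently, $\mathrm{kl}(u^*,p)=\mathrm{kl}(u^*,1/2)=c^*$.

*Upper bound.* Choose $\gamma\in(0,1)$ with $(p/q)^\gamma=u^*/(1-u^*)$. Then $\frac12\big((2p)^\gamma+(2q)^\gamma\big)=e^{-c^*}$. Hence $\mathbb EH_T\le\mathbb EH_T^\gamma\le e^{-c^*T}$.

*Lower bound.* Take $x\in[1/4,1/2]$ and $d=\lceil u^*T\rceil$. Consider the sequences with $d$ increments equal to $\ln(2p)$ and $T-d$ increments equal to $\ln(2q)$. Their total lies in $(-\Lambda,0]$.

Rotating such a sequence to start just after a maximal partial sum makes all of its partial sums nonpositive. So at least $\binom Td/T$ of the sequences have this property. Along each of them, $F_t(x)\le1/2$ throughout and $F_T(x)\ge e^{-\Lambda}/4$. Therefore

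$$
\overline R_T(\mathrm{PB})\ge\frac{e^{-\Lambda}}{16\,T}\binom Td2^{-T}=e^{-c^*T-O(\ln(2T))}.
$$

*Comparison with $\kappa$.* Let $u_1=\sqrt p/(\sqrt p+\sqrt q)\in(p,1/2)$. For every $u$,

$$
\mathrm{kl}(u,p)+\mathrm{kl}(u,\tfrac12)=2\,\mathrm{kl}(u,u_1)-\ln\kappa .
$$

On $[p,1/2]$ the first divergence increases and the second decreases, and they cross at $u^*$. Both are positive at $u_1$. Thus

$$
c^*\le\max\{\mathrm{kl}(u_1,p),\mathrm{kl}(u_1,\tfrac12)\}<-\ln\kappa .
$$

For $p=\frac12-\varepsilon$, Taylor expansion gives $u^*=\frac12-\frac\varepsilon2+O(\varepsilon^2)$. Hence $c^*\sim\varepsilon^2/2$, while $-\ln\kappa\sim\varepsilon^2$. ∎
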